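# Sharp Tail Exponents for the Total Variation Threshold on the Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Anisotropic total variation (TV) denoising of Gaussian white noise on a lattice of $N^d$ pixels returns a constant exactly when its threshold reaches a random level $\Lambda_N$. Sardy and Monajemi (2016) select the threshold as an upper quantile of $\Lambda_N$, to which they fit a Gumbel law. We prove that this law is asymptotically correct for $d\ge3$ and incorrect for images.

For $d=2$, the standard deviation of $\Lambda_N$ has exact order $(\log N)^{-1/4}$. On that scale, for deviations $x$ between a large constant and a small multiple of $\log N$, the right tail is $\exp(-\Theta(x^{3/2}))$ and the left tail is $\exp(-e^{\Theta(x)})$. Hence no subsequential limit is an extreme value law. We do not prove that the limit is unique. The main step is a rearrangement of lattice curves that needs no isotropy. It also determines, up to constant factors, the increments of the logarithm of the break-up length of the planar random field Ising model at zero temperature and weak Gaussian disorder.

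## 1 Introduction

Let a signal $f$ on a lattice of $N^d$ pixels be observed as $y_i=f_i+\epsilon_i$, with independent ${\rm N}(0,\sigma^2)$ errors. The anisotropic form of TV denoising (Rudin et al., 1992) estimates it by
$$\hat f_\lambda=\arg\min_f\ \tfrac12\|y-f\|_2^2+\lambda\|Bf\|_1,$$
where $B$ takes the differences of neighbouring pixels. The estimate is constant if and only if $\lambda$ is at least
$$\Lambda_N=\min\{\|w\|_\infty:\ B^{\rm T}w=y-\bar y\mathbf 1\}.$$
We study $\Lambda_N$ when $f$ is constant, and take $\sigma=1$ without loss of generality.

Sardy and Monajemi (2016) base their universal and adaptive thresholds on upper quantiles of $\Lambda_N$; see also Giacobino et al. (2017). For $d=1$ these come from a Brownian bridge. For $d\ge2$ they leave the distribution open and fit a Gumbel law to simulations. For images, their fitted location grows like $(\log N)^{0.552}$ and their fitted scale decays like $(\log N)^{-0.247}$.

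The size of $\Lambda_N$ is now understood. Hütter and Rigollet (2016) bound it by $O(\log N)$ for $d=2$ and by $O(\sqrt{\log N})$ for $d\ge3$. The planar order $(\log N)^{3/4}$ follows from Ding and Wirth (2023), whose result is related to the matching theorem of Leighton and Shor (1989); see Talagrand (2014). Zhang (2026) applies it to the risk of TV.

Less is known about fluctuations. The closest work is Cheng et al. (2026), who consider an isotropic analogue $I_L$, defined with polygons and Euclidean length. They show that $\mathbb EI_L/(\log L)^{3/4}$ converges. For deviations $x(\log L)^{-1/4}$ with $\log\log L\ll x\le\log L$, they bound the right tail by $e^{-cx}$ and the left tail by $\exp(-e^{cx})$. They leave sharpness open, and note that it would suggest a Gumbel-type limit. Their proof replaces length by a Dirichlet energy, which leads to the one-dimensional action of Otto et al. (2025) and Otto and Palmieri (2026). That action satisfies a tail bound with exponent $3/2$. Lattice length has no such quadratic approximation.

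We work directly on the lattice, with the free boundary that TV requires. We obtain matching upper and lower bounds with no $\log\log$ loss. They confirm the fitted scale exponent $-1/4$ and refute the Gumbel shape.

Section 2 expresses $\Lambda_N$ through cuts. Section 3 treats images: the growth of the threshold in Section 3.1, its tails in Section 3.2, and the first spurious edge in Section 3.3. Section 4 proves the Gumbel law for $d\ge3$, and Section 5 concludes. The proofs are in the appendices.

## 2 Dual formulation and cuts

Constants $c,C>0$ depend at most on $d$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$.

Identify pixels with unit cubes, and let the noise in a pixel be its mass under a white noise $W$. For a union of pixels $S$, let $\partial S$ be its set of boundary faces. For a lattice box $R$, let $\partial_RS$ be the set of those faces interior to $R$, and for $S\subset R$ put
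$$W_R(S)=W(S)-\frac{|S|}{|R|}W(R).$$

**Definition 1.** A *cut* of $R$ is a set $\gamma=\partial_RS$ whose two *sides*, $S$ and $R\setminus S$, are nonempty and connected through faces. For $d=2$, a cut is a simple lattice loop in the interior of $R$, or a simple lattice path joining two boundary points through the interior.

**Property 1.** With $R=[0,N]^d$,
$$\Lambda_N=\max_{\emptyset\ne S\subsetneq R}\frac{|W_R(S)|}{|\partial_RS|},$$
and the maximum is attained at an almost surely unique cut $\gamma^*$.

The formula is max-flow min-cut duality. Passing to a suitable component of $S$, and then of its complement, does not decrease the ratio. For $\lambda$ just below $\Lambda_N$ only the constraint given by $\gamma^*$ is violated, so $\hat f_\lambda$ jumps exactly across $\gamma^*$.

**Definition 2.** For $d=2$, let
$$D_N=\max_{\emptyset\ne S\subset[0,N]^2}\frac{|W(S)|}{|\partial S|},\qquad m_N={\rm median}(D_N),\qquad \beta_N=(\log N)^{-1/4}.$$

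**Property 2** (Ding and Wirth, 2023, Theorem 1.6 and Proposition 2.2). For large $N$, $m_N\asymp\mathbb ED_N\asymp(\log N)^{3/4}$.

## 3 Image denoising ($d=2$)

### 3.1 Growth of the threshold with the image size

Property 2 says nothing about the effect of enlarging the image by a bounded factor. Our first theorem does.

**Theorem 3.1.** *For all $N\ge C$ and $N'\ge CN$,*
$$m_{N'}^{4/3}-m_N^{4/3}\asymp\log(N'/N).$$

The proof divides a good curve into nearly straight pieces. Reordering them preserves lattice length, and Gaussian comparison shows that they can be placed elsewhere at little cost. Dealing the pieces into two curves of half the size gives the upper bound. Shuffling many copies of them gives the lower bound.

In the Ising model with unit couplings and Gaussian fields of standard deviation $\varepsilon$, the plus and minus ground states of the box are both constant exactly when $D_N<1/\varepsilon$. Define the break-up length as $N_\varepsilon=\min\{N:m_N\ge1/\varepsilon\}$. Theorem 3.1 gives
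$$\log(N_{\varepsilon'}/N_\varepsilon)\asymp(\varepsilon')^{-4/3}-\varepsilon^{-4/3}$$
for small $\varepsilon$, as soon as the right side exceeds a constant.

### 3.2 Tails and the universal threshold

**Theorem 3.2.** *Let $d=2$. For all large $N$ and $C\le x\le c\log N$,*
$$e^{-Cx^{3/2}}\le\mathbb P(\Lambda_N>m_N+x\beta_N)\le e^{-cx^{3/2}},$$
$$\exp(-e^{Cx})\le\mathbb P(\Lambda_N\le m_N-x\beta_N)\le\exp(-e^{cx}).$$
*Moreover ${\rm Var}\,\Lambda_N\asymp(\log N)^{-1/2}$. No affine normalization of $\Lambda_N$ converges, along any subsequence, to a nondegenerate Gumbel, generalized extreme value or Gaussian law.*

Inverting the right tail gives the universal threshold.

**Property 3.** For large $N$ and $\exp(-c(\log N)^{3/2})\le\alpha\le c$, the $(1-\alpha)$-quantile $\lambda_N(\alpha)$ of $\Lambda_N$ satisfies
$$\lambda_N(\alpha)-m_N\asymp(\log(1/\alpha))^{2/3}(\log N)^{-1/4}.$$

A Gumbel law would give the first power of $\log(1/\alpha)$.

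### 3.3 The first spurious edge

A Gumbel law is expected when many nearly independent local candidates compete. For images, the winning cut is macroscopic.

**Theorem 3.3.** *Let $d=2$. For every $\delta>0$ there is $K$ such that, for large $N$, with probability at least $1-\delta$,*
$${\rm diam}\,\gamma^*\ge N/K\qquad\text{and}\qquad K^{-1}\le\frac{|\gamma^*|}{N(\log N)^{1/4}}\le K.$$

## 4 Volume denoising ($d\ge3$)

**Theorem 4.1.** *Fix $d\ge3$. With probability at least $1-CN^{-c}$, the cut $\gamma^*$ surrounds one interior pixel and $\Lambda_N=\max_i|\epsilon_i-\bar\epsilon|/(2d)$. Consequently, with $\Phi$ the Gaussian distribution function and $b_N=\Phi^{-1}(1-N^{-d}/2)$,*
$$\mathbb P\big(\sqrt{2d\log N}\,(2d\Lambda_N-b_N)\le x\big)\to\exp(-e^{-x}).$$

Thus the threshold of Donoho and Johnstone (1994), divided by $2d$, is a universal threshold for TV. It equals $\sqrt{2\log N^d}/(2d)$, and its level is asymptotic to $(\pi\log N^d)^{-1/2}$.

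## 5 Conclusions

The location and scale of $\Lambda_N$ are powers of $\log N$, with exponents $(3/4,-1/4)$ for images and $(1/2,-1/2)$ in higher dimensions. The Gumbel law holds only in the second case. These results are asymptotic and do not exclude a good Gumbel fit at practical sizes. For $d=2$ our constants are not explicit, and we have not shown that the tight sequence $(\Lambda_N-m_N)/\beta_N$ converges in law.

## A Preliminaries

Until Appendix E we take $d=2$. Distances and diameters are in the sup norm, and $T=\log N$. *With high probability* (whp) means outside an event of probability $O(1/N)$.

A functional of $W$ is *$s$-Lipschitz* if adding a function $\phi$ to $W$ changes it by at most $s\|\phi\|_2$. Maxima and minima of variables $W(u)+{\rm const}$ with $\|u\|_2\le s$ are examples. Such a functional exceeds its mean by $xs$ with probability at most $e^{-x^2/2}$, and its median by $xs$ with probability at most $\Phi(-x)$. The same holds for lower deviations. By isoperimetry, $D_N$ is $\frac14$-Lipschitz.

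For a polygonal path $\gamma$ of length $|\gamma|$, let $u_\gamma$ be the winding number of $\gamma$ closed by its chord, and put $W(\gamma)=W(u_\gamma)$. Isoperimetry gives $\|u_\gamma\|_2\le|\gamma|$. For a closed lattice path in $[0,N]^2$, decomposing $u_\gamma$ into level sets gives $|W(\gamma)|\le D_N|\gamma|$. Given $t>0$, the *score* of a lattice path is
$$X(\gamma)=W(\gamma)-t|\gamma|.$$

Let the vertices of a triangle or quadrilateral $\Delta$ range over squares of side $h$, inside a region of diameter $l$. Let $\Delta_0$ be one such polygon. Moving the vertices by $\delta$ changes $u_\Delta$ by at most $C\sqrt{\delta l}$ in $L^2$, so Dudley's bound gives
$$\mathbb E\sup_\Delta|W(\Delta)-W(\Delta_0)|\le C\sqrt{hl}.\tag{A.1}$$
By a union bound, whp all triangles in $[-N^2,N^2]^2$ satisfy
$$|W(\Delta)|\le C\sqrt T\,(1+{\rm diam}\,\Delta).\tag{A.2}$$

The next lemma is a Gaussian form of a bound of Shor (1986). Its proof follows a construction of Ding and Wirth (2023).

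**Lemma A.1.** *Let $\omega_M=\mathbb E\max W(\pi)$, the maximum being over up-right staircases $\pi$ of mesh $1/M$ from $(0,0)$ to $(1,1)$. Then $\omega_M\ge c(\log M)^{3/4}$ for large $M$.*

*Proof.* Put $k=\lfloor\log_8M\rfloor$, $\delta=(8k)^{-1/2}$ and $f_0(x)=x$. At stage $j<k$, divide $[0,1]$ into intervals $I$ of length $8^{-j}$. Where the slope of $f_j$ lies in $[1/2,3/2]$, consider the tent between $f_j$ and $f_j+\delta\,{\rm dist}(\cdot,\partial I)$. Its *top* is the part above $f_j+\delta|I|/4$. Obtain $f_{j+1}$ by adding the tents whose top has positive noise.

Later tents lie above an accepted tent, and below the top of a rejected one. So each tent is disjoint from the tops inspected earlier, and contributes at least $c\sqrt\delta|I|$ in conditional expectation.

The slope at a uniform point is a martingale with steps at most $\delta$. It stays in $(0,2)$, and it leaves $[1/2,3/2]$ with probability at most $4k\delta^2=1/2$. The expected total gain is therefore at least $ck\sqrt\delta\ge ck^{3/4}$.

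There are at most $2^{8^k}$ possible $f_k$. Rounding one to a staircase changes an area at most $C/M$, so rounding costs at most $C\sqrt{8^k/M}\le C$ in expectation. ∎

**Lemma A.2.** *For each $b\in(0,1)$ there is $\varepsilon>0$ such that $m_{\lfloor N^{1-b}\rfloor}\le(1-\varepsilon)m_N$ for large $N$.*

*Proof.* Let $N_1=\lfloor N^{1-b}\rfloor$, $M=\lfloor N^{b/2}\rfloor$ and $n=qM$, with $q$ a fixed integer. Place an $N_1\times N_1$ grid of mesh $n$ in the middle of $[0,N]^2$. The best ratio of a loop on this grid has the law of $D_{N_1}$.

Replace each oriented edge of that loop by $M$ perpendicular unit steps, followed by a staircase to its endpoint with steps of sizes $q$ and $1$. This multiplies length by $1+2/q$. Whp the best staircase gains at least $n(\omega_M-C\sqrt T)/\sqrt q$ on every oriented edge of the grid. Hence
$$m_N\ge\frac{m_{N_1}-1+c_bT^{3/4}/\sqrt q}{1+2/q}.$$
Take $q$ large and use Property 2. ∎

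## B Proof of Theorem 3.1

Put $\beta=\beta_N$, $\theta=\beta^2=T^{-1/2}$ and $t=m_N-\beta$. We prove, for a fixed integer $M$ and large $N$, that
$$m_{\lceil2N/3\rceil}\ge m_N-C\beta,\qquad m_{2MN}\ge m_N+\beta.\tag{B.1}$$
Since $m_N$ is nondecreasing and $m_N^{1/3}\beta\asymp1$, iteration gives the theorem.

For $\mu\in\{1/2,M\}$ define the white noise $W'(u)=\mu W(u(\mu\,\cdot))$, so that $W'(\mu\gamma)=\mu W(\gamma)$. Primes on scores will refer to $W'$. We have $\mathbb P(D_N>t)\ge\Phi(4\beta)\ge\frac12+\beta$. It therefore suffices to show that, whp, $D_N>t$ produces a closed lattice path of the required ratio for $W'$ in a fixed square of the required size.

### B.1 A regular loop

Fix $a>0$ so small that whp $|W(S)|\le\frac t2|\partial S|$ for all $S\subset[0,N]^2$ of diameter at most $N^{4a}$. This is possible by Property 2 and a union bound.

Suppose $D_N>t$, and let $S$ maximize $|W(S)|-t|\partial S|$. We use the usual density argument for almost minimal boundaries (compare Cheng et al., 2026). For a lattice square $Q$ of side $r\le N^{4a}$, comparison with $S\setminus Q$ gives
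$$t(|\partial_QS|-4r)\le|W(S\cap Q)|\le\tfrac t2(|\partial_QS|+4r).$$
So the closed square contains at most $16r$ edges of $\partial S$.

Call a simple lattice loop in $[0,N]^2$ *regular* if it has this density property and its length $L$ is at least $N^{4a}$. Decomposing the oriented boundary of $S$ into simple loops gives one with positive score. Shorter loops have negative score, so it is regular. We parametrize regular loops at unit speed on $[0,L]$.

Below, $h\le N^a$ is a power of two. By (A.2), closing a gap of size $O(h)$ changes a score by $O(h^2T)=o(\beta L)$.

Call a path *$h$-thin* if it has bounded speed and spends time at most $Ch$ in every square of side $h$. A path of bounded speed that stays within $Ch$ of an $h$-thin path, at equal times, is also $h$-thin. We use two facts.

**(T1)** If an $h$-thin path is divided into arcs of duration at least $h$, their $Ch$-neighbourhoods have bounded overlap. Hence, if $F_i$ is $s_i$-Lipschitz and depends only on the noise in the $i$th neighbourhood, then $\sum F_i$ is $C(\sum s_i^2)^{1/2}$-Lipschitz.

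**(T2)** Let two paths of bounded speed stay within $Ch$, at equal times, of an $h$-thin path of duration $l\ge ch$. Join their ends by segments. The winding number $u$ of this loop is supported within $Ch$ of the thin path, and $\|u\|_2^2\le Chl$.

For (T1), each arc that comes within $Ch$ of a point spends time at least $h$ near it. For (T2), write the loop as a sum of $O(l/h)$ loops of length $O(h)$. Each has norm $O(h)$, and they have bounded overlap.

### B.2 Coding

For a dyadic interval $I\subset[0,L]$, let $\kappa_I$ be the largest distance on $I$ between $\gamma$ and its affine interpolation. Let $d_I$ be that distance at the midpoint. The Haar expansion of $\dot\gamma$ gives $\sum_Id_I^2/|I|\le L$. Also
$$\kappa_I\le\sum_{k\ge0}\max\{d_J:J\subset I,\ |J|=2^{-k}|I|\}.$$
Cauchy–Schwarz with weights $2^{k/2}$ yields
$$\sum_I\kappa_I^2/|I|\le CL.\tag{B.2}$$

Put $w_I=\kappa_I+\theta|I|\le2|I|$ and $H(h)=\sum_{w_I>h}(w_I/h)^{1/2}$. Then $H(h)\ge\theta L/(2h)\ge N^{2a}$. Only $O(T)$ levels have $|I|>1/2$, so (B.2) and Cauchy–Schwarz give
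$$\sum_hhH(h)\le C\sum_{w_I>1}w_I\le C\theta TL.\tag{B.3}$$
Call $h$ *economical* for $\gamma$ if $H(h)\le A\theta L/h$, where $A$ is a large constant. At most $CT/A$ values of $h$ are not economical.

Starting from $[0,L]$, bisect every interval with $w_I>1000h$. Then bisect each resulting *leaf* once more. This gives *nominal times* $0=\tau_0<\dots<\tau_n=L$, with $n\le CH(h)$ and $l_i=\tau_i-\tau_{i-1}\ge125h$.

Put $\tau'_0=0$. Let $\tau_i'$ be the first integer time not before $\tau_i$ at which
$$v_i=\gamma(\tau_i')-\gamma(\tau_{i-1}')$$
has a coordinate in $h\mathbb Z$, the loop being extended periodically. Regularity gives $\tau_i'-\tau_i\le17h$. The $i$th *piece* is the arc on $[\tau_{i-1}',\tau_i']$. Its length is in $[l_i/2,2l_i]$, and its displacement $v_i$ lies on an edge $b_i$ of the grid $h\mathbb Z^2$.

The *code* of $\gamma$ consists of $L$, $h$, the bisection tree, the edges $b_i$, and the points $\gamma(\tau_i)$ rounded to $h\mathbb Z^2$. Given the rounded endpoints of $I$, its rounded midpoint takes $C(1+(w_I/h)^{1/2})$ bits. The whole code therefore takes at most $CH(h)$ bits.

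A *class* is the set of regular loops with a given code. Apart from the proof of Lemma B.3, we consider only classes containing a loop for which $h$ is economical. There are at most $e^{C\theta L/h}$ of them for given $L$ and $h$. This has the following consequence.

**(U)** If a $C\sqrt{hL}$-Lipschitz functional is attached to each class, then whp all these functionals lie within $C\beta L$ of their means. Also $\sum_i\sqrt{hl_i}\le\sqrt{nhL}\le C\beta L$.

### B.3 Rearranging pieces

Fix a class. Let $\Gamma_i$ be the set of $i$th pieces of its loops, translated to start at the origin. Write $v(\eta)\in b_i$ for the endpoint of $\eta\in\Gamma_i$. These sets are deterministic.

A *word* is a sequence $\mathbf i=(i_j)$ of indices. Given vectors $p_i$ parallel to $b_i$, define
$${\rm var}(\mathbf i)=\sup\Big\{\sum_jp_{i_j}\cdot z_j:\ z_j\parallel b_{i_j},\ \ |z_1+\dots+z_j|\le1\text{ for all }j\Big\}.$$
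By summation by parts, this is the total variation of the sequence of horizontal $p_{i_j}$, followed by $0$, plus the same quantity for the vertical ones. Put ${\rm var}={\rm var}(1,\dots,n)$.

**Lemma B.1.** *There are deterministic $c_i\in b_i$ and $p_i\parallel b_i$, and a polygon $P$ with vertices $P_i=P_0+c_1+\dots+c_i$ and $P_0\in\mathbb Z^2$, with the following properties.*

1. *For every loop in the class, $P_i$ is within $100h$ of both $\gamma(\tau_i)$ and $\gamma(\tau_i')$, and $\sum_ip_i\cdot(v_i-c_i)\ge5h\,{\rm var}$.*
2. *Let $\Gamma_i^+$ and $\Gamma_i^-$ consist of the pieces that end weakly after and weakly before $c_i$ along $b_i$. Each contains, with probability at least $1/2$, a maximizer over $\Gamma_i$ of $X(\eta)+p_i\cdot(v(\eta)-c_i)$.*

*Proof.* Identify the line through $b_i$ with $\mathbb R$. Let $\varphi_i$ be the least concave majorant of the points $(v(\eta),X(\eta))$, $\eta\in\Gamma_i$. On its domain, let $\psi_i$ be a piecewise linear function whose slope is the smallest median of $-\varphi_i'$. Set $\psi_i=+\infty$ elsewhere. This function is deterministic and convex.

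Fix one loop of the class, with starting point $P_0$ and displacements $v_i^0$. Minimize $\sum\psi_i(c_i)$ over the polytope on which all partial sums of $c_i-v_i^0$ have norm at most $45h$. At a minimum there are subgradients $p_i\in\partial\psi_i(c_i)$ with $\sum p_i\cdot(y_i-c_i)\ge0$ for all $(y_i)$ in the polytope.

For any loop in the class, $\gamma(\tau_i)$ and $\gamma(\tau'_i)$ are within $18h$ of the coded point, so the partial sums of $v_i-v_i^0$ are at most $40h$. Taking $y_i=v_i-5hz_i$, with $z$ as in the definition of ${\rm var}$, proves part 1.

With probability at least $1/2$ we have $-\varphi_i'(c_i-)\le\psi_i'(c_i-)\le p_i$. The rightmost maximizer then lies in $\Gamma_i^+$. This is automatic if $c_i$ is the left endpoint of the domain. The argument for $\Gamma_i^-$ is symmetric. ∎

Let $s_i$ be the expected maximum in part 2. Take $x\in\mathbb R^2$ and an offset $z$ with $|z|\le100h$ and $x+z\in\mathbb Z^2$. Consider the loop that goes from $x$ to $x+z$, follows a translate of $\eta$, goes to $x+c_i$ and returns to $x$. Let $X_i^x(z,\eta)$ be its noise, minus $t|\eta|$, plus $p_i\cdot(v(\eta)-c_i)$. Define
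$$U_i(x)=\max_z\max_{\eta\in\Gamma_i}X_i^x(z,\eta),\qquad V_i(x)=\min_\pm\min_z\max_{\eta\in\Gamma_i^\pm}X_i^x(z,\eta).$$
The next lemma shows that the best and the worst starting points are nearly equivalent, with no factor depending on their number.

**Lemma B.2.** *$U_i(x)$ and $V_i(x)$ are $C\sqrt{hl_i}$-Lipschitz and depend only on the noise within $Ch$ of $[x,x+c_i]$. Moreover*
$$\mathbb EU_i(x)\le s_i+C\sqrt{hl_i},\qquad \mathbb EV_i(x)\ge s_i-C\sqrt{hl_i}.$$

*Proof.* The first statement follows from (T2). The loop is the sum of a quadrilateral and of the translated piece closed by its chord. By (A.1), omitting the quadrilateral changes the expectations by at most $C\sqrt{hl_i}$.

Let $u^z$ be the translate of $u$ by $z$. For pieces $\eta,\eta'$, apply (T2) at the scales $|z-z'|$ and $h$ to obtain
$$\|u_\eta^z-u_{\eta'}^{z'}\|_2^2-\|u_\eta-u_{\eta'}\|_2^2=2\langle u_\eta-u_\eta^{z-z'},u_{\eta'}\rangle\le Cl_i\sqrt{h|z-z'|}.$$
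Let $G$ be an independent fractional Brownian field with $\mathbb E(G_z-G_{z'})^2=Cl_i(h\|z-z'\|_2)^{1/2}$. By scaling, $\mathbb E\max_zG_z\le C\sqrt{hl_i}$.

The increments of $W(u_\eta^z)$ have the same variance as those of $W(u_\eta)+G_z$ at a fixed offset, and no larger variance across offsets. The Sudakov–Fernique inequality thus bounds the expected max-max of the first process above by that of the second. The inequality of Gordon (1985) bounds its expected min-max below by that of the second.

Both inequalities allow common deterministic shifts. To see this, apply the interpolation in Chatterjee (2005) to
$$F_\pm(\xi)=\pm q^{-1}\log\sum_z\Big(\sum_\eta e^{q\xi_{z\eta}}\Big)^{\pm1},$$
whose mixed derivatives across offsets have sign $\mp$, and let $q\to\infty$. So optimizing over $z$, in either direction, changes the expected maximum over $\Gamma_i$ or $\Gamma_i^\pm$ by at most $C\sqrt{hl_i}$.

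The maxima over $\Gamma_i$ and $\Gamma_i^\pm$ agree with probability at least $1/2$. By concentration, their means differ by at most $C\sqrt{hl_i}$. Concentration also handles the minimum over the two signs. ∎

Traverse side $i$ of $P$ in time $l_i$. Then $P$ is $h$-thin. Summing the local loops along $\gamma$ and using Lemma B.1 gives
$$X(\gamma)\le W(P)+\sum_iU_i(P_{i-1})-5h\,{\rm var}+o(\beta L).$$
By (T1), (U) and Lemma B.2, whp every class containing a loop of positive score satisfies
$$W(P)+\sum_is_i-5h\,{\rm var}\ge-C\beta L.\tag{B.4}$$

Conversely, a word $\mathbf i$ and a lattice point $x_0$ define a polygon $P^{\mathbf i}$ with vertices $x_j=x_{j-1}+c_{i_j}$. We traverse side $j$ in time $l_{i_j}$. Build a lattice path from $x_0$ one piece at a time. At step $j$, use the best piece of $\Gamma_{i_j}^-$ for $W'$ if the current offset along $b_{i_j}$ is nonnegative. Otherwise use the best piece of $\Gamma_{i_j}^+$. The offset never exceeds $h$.

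If the ends of $P^{\mathbf i}$ are $O(h)$ apart, closing this path gives a lattice loop $\gamma'$ with
$$X'(\gamma')\ge W'(P^{\mathbf i})+\sum_jV'_{i_j}(x_{j-1})-h\,{\rm var}(\mathbf i)-o(\beta L).\tag{B.5}$$
It stays within $O(h)$ of $P^{\mathbf i}$. For the words used below, its length is between $\frac12\sum l_{i_j}$ and $3\sum l_{i_j}$.

### B.4 Halving the curve

Take $\mu=1/2$ and an economical $h$. The two halves of a leaf satisfy $|c_{2j-1}-c_{2j}|\le Ch$. By Bárány and Grinberg (1981), planar vectors of norm at most $1$ can be given signs so that all partial sums have norm at most $4$.

We can therefore deal one half of each leaf to each of two words, so that both polygons stay within $Ch$ of $s\mapsto P(2s)/2$. Both are $h$-thin. Both words are subsequences of $(1,\dots,n)$, so each has ${\rm var}(\mathbf i)\le{\rm var}$.

By (T2), $W'(P^{\mathbf i})-W(P)/2$ is a centered Gaussian variable of variance at most $ChL$. Add (B.5) for the two words, and apply (T1), (U), Lemma B.2 and (B.4). Whp the two loops have total score at least $-C\beta L$ and total length at least $L/2$. One of them therefore has ratio at least $t-C\beta$. It lies in $[-CN^a,N/2+CN^a]^2$, which proves the first part of (B.1).

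### B.5 Enlarging the curve

Let $\Delta_I$ be the oriented triangle formed by $\gamma$ at the endpoints and midpoint of $I$. Call $I$ *bent* if
$$\kappa_I\le K\theta|I|\qquad\text{and}\qquad|\Delta_I|\ge\theta|I|^2/K.$$

**Lemma B.3.** *For suitable constants $K$ and $A$, whp every regular loop of positive score has a level $\ell=2^{-j}L\in[T,N^a]$ with two properties. Its bent intervals have total length at least $L/K$. The largest power of two $h\le10^{-4}\theta\ell/K$ is economical.*

*Proof.* Let $\ell_*$ be the level in $(N^a/2,N^a]$, and consider the polygon that interpolates $\gamma$ at this level. Round its vertices to the grid of mesh $\lfloor N^{a/2}\rfloor$, and join consecutive ones by a horizontal and a vertical segment. The result has length at most $(1+o(1))L$. By (A.2), the noise changes by $O(\sqrt TL)$. Lemma A.2 with $b=a/3$ then bounds the noise of the polygon by $(1-c)tL$, whp.

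The levels below $T$ contribute $O(L\sqrt T\log T)$, again by (A.2). Since $W(\gamma)>tL$,
$$\sum_{T\le\ell\le\ell_*}\ \sum_{|I|=\ell}W(\Delta_I)\ge ctL.\tag{B.6}$$

Let $h_\ell$ be the largest power of two not exceeding $\theta\ell/2000$. In the code at $h_\ell$, the vertices of all triangles of level $\ell$ occur at nominal times. Fix a small $\delta>0$, and refine this code to locate them within $\delta h_\ell$. Since $H(h_\ell)\ge L/\ell$, the refined code takes at most $CH(h_\ell)\log(1/\delta)$ bits.

For each refined code, sum over $I$ the supremum of $W(\Delta)$ over the compatible triangles. By (A.1), this sum has mean at most $C(L/\ell)\sqrt{\delta h_\ell\ell}$. By (T1) at scale $\ell$, its squared Lipschitz constant is at most $C(A_\ell+\delta h_\ell L)$, where $A_\ell=\sum_{|I|=\ell}|\Delta_I|$. A union bound, for each value of $\lceil H(h_\ell)\rceil$, gives whp
$$\sum_{|I|=\ell}W(\Delta_I)\le C\big[\log(1/\delta)\,H(h_\ell)(A_\ell+\delta h_\ell L)\big]^{1/2}.$$

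Insert this in (B.6). Cauchy–Schwarz, (B.3) and $t^2\asymp\theta T^2$ give
$$\sum_\ell A_\ell/h_\ell+C\delta TL\ge\frac{cTL}{\log(1/\delta)}.$$
For small $\delta$ it follows that $\sum_I|\Delta_I|/|I|\ge c\theta TL$, summing over these levels.

We have $|\Delta_I|\le\kappa_I|I|$. By (B.2), the intervals with $\kappa_I>K\theta|I|$ contribute at most $CL/(K\theta)=C\theta TL/K$ to the last sum. So do those with $|\Delta_I|<\theta|I|^2/K$. Fix a large $K$. Each bent interval contributes at most $K\theta|I|$, so the bent intervals have total length at least $cTL$. Hence they cover length at least $cL$ at $cT$ or more levels. Increase $K$ if necessary, and then take $A$ so large that one of these levels has an economical $h$. ∎

Take $\mu=M$, with $\ell$ and $h$ as in the lemma. Add $\ell$ and the list of its bent intervals to the code; (U) still holds. From here on, $c$ and $C$ do not depend on $M$.

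Divide $[0,L]$ into *units*: the bent intervals of level $\ell$, and the intervals $[\tau_{i-1},\tau_i]$ outside them. We form a word unit by unit, starting its polygon at $MP_0$.

* For a unit $[\tau_{i-1},\tau_i]$, repeat the index $i$ exactly $M$ times.
* For a bent unit, let $\mathbf a$ and $\mathbf b$ be the lists of indices in its two halves. Use any *shuffle*, meaning any ordering of $M$ copies of the block $\mathbf a$ and $M$ copies of the block $\mathbf b$.

Each unit then begins and ends at the corresponding vertices of $MP$. For each unit, add the terms $V'$ in (B.5) to the $W'$-noise of the loop between its polygon and the corresponding part of $MP$. Let $F$ be this sum, maximized over shuffles if the unit is bent.

Consider a bent unit, and let $v_{\mathbf a},v_{\mathbf b}$ be the displacements of $P$ over its halves. Since $h\asymp\theta\ell$, we have $|v_{\mathbf a}-v_{\mathbf b}|\le Ch$. Regularity gives $|v_{\mathbf a}|\ge c\ell$. Lemma B.1 and the choice of $h$ give $|\det(v_{\mathbf a},v_{\mathbf b})|\ge\theta\ell^2/K$.

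A shuffle defines a staircase with steps $v_{\mathbf a}$ and $v_{\mathbf b}$, each of duration $\ell/2$. One coordinate of this staircase is monotone with speed at least $c$, so it is $h$-thin uniformly in $M$. The polygon of the shuffle stays within $Ch$ of it. By affine invariance of white noise, the best staircase has expected noise at least $cM\omega_M\beta\ell$.

For a fixed shuffle, the remaining terms are the sum of the $V'$ and the noise between the polygon and its staircase. By (T1) and (T2), their sum is $C\sqrt{Mh\ell}$-Lipschitz. There are at most $4^M$ shuffles, so its largest deviation from its mean has expectation at most $CM\sqrt{h\ell}$. Thus, for either kind of unit,
$$\mathbb EF\ge M\sum_{i\in{\rm unit}}\big(s_i-C\sqrt{hl_i}\big)+cM\omega_M\beta\ell\,\mathbf 1_{\rm bent}.$$

The path $s\mapsto MP(s/M)$ is $Mh$-thin, and all these polygons stay within $CMh$ of it. For a unit of length $l$, $F$ is therefore $CM\sqrt{hl}$-Lipschitz, and it depends only on the noise within $CMh$ of its part of $MP$. By (T1), we may apply (U) to $M^{-1}\sum F$.

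Within a unit, the word consists of at most $2M$ increasing runs. It therefore crosses each gap between consecutive indices of one axis at most $5M$ times. Hence ${\rm var}(\mathbf i)\le5M\,{\rm var}$.

Combining these bounds with (B.4) and (B.5), whp
$$X'(\gamma')\ge M(c\omega_M-C)\beta L,\qquad|\gamma'|\le3ML.$$
By Lemma A.1, we can fix $M$ with $c\omega_M-C>6$. The ratio of $\gamma'$ then exceeds $t+2\beta=m_N+\beta$. This proves the second part of (B.1). ∎

## C The effective cost of a cut

Fix $t>0$. The *energy* of a cut $\gamma=\partial_RS$ is
$$e_R(\gamma)=t|\gamma|-|W_R(S)|.$$
In this appendix and the next, $r$ and $\rho$ are powers of two. Let $\mathcal R_r$ be the set of lattice rectangles with sides in $[2r,8r]$. For $R\in\mathcal R_r$, let $Z_R$ be the least energy of a cut of diameter at least $r$. It is $8r$-Lipschitz. Put
$$\chi_r=r^{-1}\min_{R\in\mathcal R_r}\mathbb EZ_R.$$

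**Proposition C.1.** *If $t=m_n$ and $r\le n/C$, then $\chi_r\asymp(\log(n/r))^{3/4}$.*

### C.1 From small rectangles to large ones

Let $R$ have aspect ratio at most $4$, shorter side at least $2\rho$, and longer side $s$. Divide it by lattice lines into *cells* with sides in $[2\rho,4\rho]$. Erasing every other interior line in each direction gives four partitions into *blocks*, all in $\mathcal R_\rho$. Any open square of side $2\rho$ avoids the interior lines of one partition.

A cut of $R$ of diameter less than $2\rho$ is therefore a cut of some block $Q$. One of its sides lies in its bounding box, so
$$|e_R(\gamma)-e_Q(\gamma)|\le({\rm diam}\,\gamma)^2\Big(\frac{|W(Q)|}{|Q|}+\frac{|W(R)|}{|R|}\Big).\tag{C.1}$$
If $\chi_\rho\ge0$, concentration gives
$$\mathbb P\big(e_R(\gamma)\le\rho\chi_\rho/2\text{ for some cut with }\rho\le{\rm diam}\,\gamma<2\rho\big)\le C(s/\rho)^2e^{-c\chi_\rho^2}.\tag{C.2}$$

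Let $\Xi$ be the maximum of $|W_R(S)|/|\partial_RS|$ over nontrivial unions of cells. Then
$$\mathbb E\,\Xi\le C(\log(s/\rho))^{3/4}.\tag{C.3}$$
To see this, note that either $S$ or its complement has full perimeter at most $C|\partial_RS|$. This is clear if $|\partial_RS|$ is at least the shorter side of $R$. Otherwise some row and some column are uncut, and both lie in, say, the complement of $S$. Every row and column meeting $S$ is then cut.

Now (C.3) follows from Property 2 applied to the cell sums, whose variances can be equalized by Jensen's inequality. Centering contributes $O(1)$. The perimeter comparison also shows that $\Lambda_N$ is $C$-Lipschitz.

**Lemma C.2.** *Suppose all cuts of all blocks have nonnegative energy, and those of diameter at least $\rho$ have energy at least $g\rho\ge0$. Let $\gamma$ be a cut of $R$ of diameter at least $2\rho$ that meets $\nu$ closed cells. Then $\nu\ge{\rm diam}\,\gamma/(4\rho)$ and*
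$$e_R(\gamma)\ge(cg-C\Xi)\rho\nu.$$

*Proof.* The bound on $\nu$ follows from connectedness. Fix a partition and a side $S$ of $\gamma$, and let $f$ be the block average of $1_S$. Then
$$W_R(S)=\sum_QW_Q(S\cap Q)+W_R(f).$$
The total variation of $f$ in $R$ is at most $C\rho\nu$, so $|W_R(f)|\le C\Xi\rho\nu$. The part of $\gamma$ interior to $Q$ splits into cuts $\eta$ of $Q$. Hence
$$e_R(\gamma)\ge\sum_Q\sum_\eta e_Q(\eta)-C\Xi\rho\nu.$$
In at least one partition, any given point of $\gamma$ lies on such an $\eta$ of diameter at least $\rho$. So at least $c\nu$ blocks contain such a cut. Average over the four partitions. ∎

### C.2 From cheap cuts to cheap paths

**Lemma C.3.** *Let $2\le r\le n$ and $G\ge1$. Suppose $\chi_\rho\le G\sqrt{r/\rho}$ for all $\rho<r$, and put $G'=G+\sqrt{\log(n/r)}$. With probability at least $3/4$, any two lattice points $x,y\in[0,n]^2$ with $|x-y|\le r$ are joined by a lattice path within $Cr$ of $x$ with score at least $-CG'r$.*

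*Proof.* Fix $\rho<r$, a rectangle $R$ attaining $\chi_\rho$, and a cut attaining $Z_R$. For a suitable orientation, its score differs from $-Z_R$ by at most a constant times the largest noise of a triangle in $R$.

If its ends are less than $\rho/4$ apart, split it at a point farthest from its start. For a loop, choose the start on the boundary of its bounding box. By (A.1), with probability at least $1/2$ we obtain a simple arc of score at least $-C(\chi_\rho^++1)\rho$. Its ends are at least $\rho/4$ apart and lie on the boundary of its bounding box. Such an arc has $|u_\eta|\le2$, as one sees by closing both the arc and its chord outside that box.

Fix a small $\delta>0$, and group the endpoints into bins of diameter at most $\delta\rho$. Some pair of bins is joined by such an arc with probability at least $c\delta^4$. The best score among arcs of this type between the two bins is $C\rho$-Lipschitz. Its mean is therefore at least $-C_\delta(\chi_\rho^++1)\rho$. Let $z_\rho$ be the displacement of one fixed arc between these bins, so that $\rho/4\le|z_\rho|\le8\rho$.

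Take a union bound over $\rho$, over the four rotations $z$ of $z_\rho$, and over a $\delta\rho$-net of translations. With probability at least $3/4$, the following hold throughout $[-Cn,Cn]^2$.

* For every lattice point $x$, there is a path within $C\rho$ of $x$ that starts within $2\delta\rho$ of $x$, ends within $2\delta\rho$ of $x+z$, and has score at least $-C_\delta G'\sqrt{r\rho}$.
* For $1\le s\le Cr$, every triangle of diameter at most $s$ has $|W|\le CG'\sqrt{rs}$.

We show by induction on $s=|x-y|$ that $x$ and $y$ can be joined with score at least $-A'G'\sqrt{rs}$, for a constant $A'$. Let $J$ be a large constant. If $s<J$, use a shortest path and the bound $t\le\chi_1+C\le CG\sqrt r$.

Otherwise take $\rho\in(s/(2J),s/J]$. At most $CJ$ steps by rotations of $z_\rho$ lead from $x$ to within $16\rho$ of $y$, staying within $Cs$ of $x$. Replace these steps by the paths above. This leaves at most $CJ$ gaps of size at most $4\delta\rho$, and one of size at most $20\rho$.

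Choose $J$ large and then $\delta$ small, so that the square roots of the gap sizes sum to at most $\sqrt s/2$. Fill the gaps by induction. The polygon of chords is a sum of at most $CJ$ triangles, so the total score is at least $-(C+A'/2)G'\sqrt{rs}$. This closes the induction for large $A'$. The gaps shrink geometrically, so the path stays within $Cs$ of $x$. ∎

### C.3 Proof of Proposition C.1

*Lower bound.* We prove $\chi_r\ge c_0(\log(n/r))^{3/4}$ for $r\le n/C_1$ by induction on $r$. The case $r=1$ follows from $\chi_1\ge t-C$.

Let $R$ attain $\chi_r$, and let $\rho<r$. Apply (C.2) to the blocks at all smaller scales, and concentration to each $Z_Q$. The hypothesis of Lemma C.2 then holds with $g=\chi_\rho/2$, except with probability
$$\sum_{\rho'\le\rho}C(r/\rho')^2\exp\big(-cc_0^2(\log(n/\rho'))^{3/2}\big).\tag{C.4}$$
This is at most $1/4$ if $C_1$ is large in terms of $c_0$.

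By Lemma C.2 and (C.3), either $\chi_\rho\le C(\log(r/\rho))^{3/4}$, or $Z_R\ge c\chi_\rho r$ with probability at least $1/2$. In the second case $\chi_r\ge c\chi_\rho-C$. So Lemma C.3 applies with $G=C(\chi_r^++1)$, where $C$ does not depend on $c_0$.

By Property 2, with probability at least $7/8$, the grid $r\mathbb Z^2$ in the middle third of $[0,n]^2$ has a loop of ratio at least $c(\log(n/r))^{3/4}$. Replace its edges by the paths of Lemma C.3. On the event $D_n\le t$, which has probability $1/2$, the resulting loop has nonpositive score. The three events intersect, so
$$c(\log(n/r))^{3/4}\le C\big(\chi_r^++1+\sqrt{\log(n/r)}\big).$$
This closes the induction, choosing first $c_0$ and then $C_1$.

*Upper bound.* We first note that for $N\ge2n$,
$$\mathbb P(\Lambda_N\le m_n)\le2(3/4)^{\lfloor N/n\rfloor^2}.\tag{C.5}$$
Indeed, $\Lambda_N$ is independent of the total noise. If that total is nonpositive and $\Lambda_N\le m_n$, then $W(S)\le m_n|\partial S|$ for all $S$ in each of $\lfloor N/n\rfloor^2$ disjoint squares of side $n$. By symmetry, each square satisfies this with probability at most $3/4$.

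Now divide $R=[0,8n]^2$ into blocks at scale $r$, and suppose $\chi_r\ge C(\log(n/r))^{3/4}$ with $C$ large. By the lower bound, the sum (C.4) remains small with $n$ in place of $r$ and $r$ in place of $\rho$. So, with probability at least $1/2$, all cuts of $R$ have positive energy: the small ones by (C.2), and the others by Lemma C.2 and (C.3). This contradicts (C.5). ∎

## D Proofs of Theorems 3.2 and 3.3

Let $t=m_n$ and $Q\in\mathcal R_r$, with $r\le n/C$. Proposition C.1, (C.2) and concentration of $Z_Q$ give
$$\mathbb P\big(e_Q(\gamma)\ge{\rm diam}\,\gamma\text{ for all cuts of }Q\big)\ge1-\exp\big(-c(\log(n/r))^{3/2}\big).\tag{D.1}$$
From now on $R=[0,N]^2$.

**Right tail.** Let $k=\log(n/N)\ge C$. By (D.1),
$$\mathbb P(\Lambda_N>m_n)\le e^{-ck^{3/2}}.$$

For the converse, take $r$ to be a small fraction of $N$. By Proposition C.1, Lemma C.3 applies in $R$ with $G=Ck^{3/4}$. Use it along the boundary of a square close to $[N/4,3N/4]^2$. With probability at least $1/2$, this gives a closed lattice path in $R'=[0,N]\times[\lfloor N/10\rfloor,N]$ with score at least $-Ck^{3/4}N$ and winding number $1$ on $[2N/5,3N/5]^2$.

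Adding the constant $Ck^{3/4}/N$ to the noise on the last square makes the score positive. By the Cameron–Martin theorem, decomposition into level sets and symmetry, some $S\subset R'$ has $W(S)>t|\partial S|$ with probability at least $e^{-Ck^{3/2}}$.

For large $C'$, at least half of this probability remains if we also require $W(R')\le C'k^{3/4}N$. Independently, $W(R\setminus R')\le-C'k^{3/4}N$ with probability at least $e^{-Ck^{3/2}}$. On the intersection, $W_R(S)\ge W(S)>t|\partial_RS|$. Hence
$$\mathbb P(\Lambda_N>m_n)\ge e^{-Ck^{3/2}}.$$

**Left tail.** Let $C\le n\le N/2$. The upper bound is (C.5).

For the lower bound, choose $\rho\asymp n$ so that each block satisfies the event in (D.1) with probability at least $1/2$. Require this event for all blocks. Require also $|W(Q)|\le c\rho(\rho/N)^2$ for every cell $Q$, which makes $\Xi$ as small as we wish. Then (C.1) and Lemma C.2 with $g=1$ give $\Lambda_N\le t$.

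All these events are symmetric and convex in the noise. By the Gaussian correlation inequality (Royen, 2014), their intersection has probability at least the product of their probabilities. Therefore
$$\mathbb P(\Lambda_N\le m_n)\ge\exp(-C(N/n)^3).$$

**Proof of Theorem 3.2.** For $\sqrt N\le n\le N^2$ with $|\log(n/N)|\ge C$, Theorem 3.1 gives
$$|m_n-m_N|\asymp\beta_N|\log(n/N)|.$$
This turns the four estimates above into the stated tail bounds. In particular, the median of $\Lambda_N$ is $m_N+O(\beta_N)$.

For $x\ge c\log N$, concentration bounds both tails by $Ce^{-cx^2\beta_N^2}\le Ce^{-cx^{3/2}}$. Integration gives the upper bound on the variance. The two lower tail bounds at a fixed $x$ give the lower bound.

The sequence $(\Lambda_N-m_N)/\beta_N$ is tight, and every subsequential limit has right tail $\exp(-\Theta(x^{3/2}))$. A generalized extreme value law has a right tail that is polynomial, exponential or eventually zero, and a Gaussian tail has exponent $2$. Convergence of types extends the conclusion to every affine normalization. ∎

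**Proof of Theorem 3.3.** For a large $K_1$, let $t_\pm=m_{\lfloor NK_1^{\pm1}\rfloor}$. Then $t_+-t_-\le C\beta_N\log K_1$. With probability at least $1-\delta/2$, we have $\Lambda_N\ge t_-+\beta_N$, and the event in (D.1) holds for $R$ at $t_+$.

Take $\rho\asymp N/K_2$, with $K_2$ much larger than $K_1$. By Proposition C.1, (C.2), (C.3) and (D.1), the following hold at $t_-$ with probability at least $1-\delta/2$. All cuts of all blocks have positive energy. So do all cuts of $R$ of diameter less than $2\rho$. Finally, $\Xi$ is bounded by a constant depending only on $\delta$.

At $t_-$ we have $e_R(\gamma^*)\le-\beta_N|\gamma^*|$, so ${\rm diam}\,\gamma^*\ge2\rho$. Lemma C.2 with $g=0$ gives
$$\beta_N|\gamma^*|\le C\Xi N^2/\rho\le KN.$$
At $t_+$ we have $(t_+-\Lambda_N)|\gamma^*|\ge{\rm diam}\,\gamma^*$, which gives the lower bound on $|\gamma^*|$. ∎

## E Proof of Theorem 4.1

Let $R=[0,N]^d$ and $\lambda_*=\sqrt{T/(2d)}$. For every $\delta>0$, the best interior pixel has ratio above $(1-\delta)\lambda_*$, except with polynomially small probability. We show that all other cuts fall below this level for some $\delta>0$, with a similar exception.

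*Large cuts.* We coarse-grain, in the spirit of Fisher et al. (1984). Divide $R$ into a cubic array of boxes with sides in $[m,2m]$, and let $f$ be the box average of $1_S$.

For $d\ge3$, the columns of the pseudo-inverse of the difference matrix of a cubic array have bounded Euclidean norm (Hütter and Rigollet, 2016). The centered box sums have covariance at most $(2m)^dI$. Whp they are therefore the divergence of a flow with entries at most $Cm^{d/2}\sqrt T$. The absolute differences of $f$ between adjacent boxes sum to at most $Cm^{1-d}|\partial_RS|$. Hence
$$|W_R(f)|\le Cm^{1-d/2}\sqrt T\,|\partial_RS|.$$

The remainder $|W(1_S-f)|$ is at most the sum of $|\epsilon_i|$ over the boxes met by the cut. A cut is a connected set, because the cube is unicoherent. These boxes therefore form a connected family of size $j\le C|\partial_RS|$. There are at most $N^dC^j$ such families, so whp each sum is at most $C_m(j+\sqrt{jT})$.

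Thus every cut with at least $K$ faces has ratio at most
$$Cm^{1-d/2}\sqrt T+C_m\big(1+\sqrt{T/K}\big).$$
For suitable $m$ and $K$, and large $N$, this is at most $\lambda_*/2$.

*Small cuts.* A cut with fewer than $K$ faces has a side $S$ of bounded diameter. Suppose $S$ avoids the boundary of $R$ in exactly $k$ coordinate directions. There are $O(N^k)$ such sets.

Let $\pi_i$ be the number of lines of pixels in direction $i$ that meet $S$. Put $a_i=2$ in those $k$ directions and $a_i=1$ in the others. Then $|\partial_RS|\ge\sum a_i\pi_i$.

Since $\pi_i\pi_j\ge|S|$ for $i\ne j$, the numbers $x_i=\log(\pi_i/\sqrt{|S|})$ have nonnegative pairwise sums. Because $d\ge3$, no $a_i$ exceeds the sum of the others, and so $\sum a_ix_i\ge0$. The arithmetic-geometric mean inequality gives
$$|\partial_RS|\ge(d+k)\sqrt{|S|}.$$
Outside an event of probability $O(N^{-\varepsilon})$, all these sets thus have ratio at most $\sqrt{2(k+\varepsilon)T}/(d+k)$. For $k<d$ and small $\varepsilon$ and $\delta$, this is below $(1-\delta)\lambda_*$, because $(d+k)^2>4dk$.

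If $k=d$ and $|S|\ge2$, the lattice isoperimetric inequality gives
$$|\partial S|\ge2d|S|^{1-1/d}\ge2^{1/6}\,2d\sqrt{|S|},$$
and the same conclusion follows.

So $\gamma^*$ surrounds one interior pixel, with the stated probability. Boundary pixels have fewer than $2d$ neighbours, so this pixel maximizes $|\epsilon_i-\bar\epsilon|$ over the whole lattice. Whp $|\bar\epsilon|\le1/N$, and the limit law is the classical one for the maximum of independent absolute Gaussian variables. ∎

## References

Bárány, I. and Grinberg, V. S. (1981). On some combinatorial questions in finite-dimensional spaces. *Linear Algebra Appl.* 41.

Chatterjee, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

Cheng, X., Otto, F. and Palmieri, M. (2026). Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726.

Ding, J. and Wirth, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172. arXiv:2011.08768.

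Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Fisher, D. S., Fröhlich, J. and Spencer, T. (1984). The Ising model in a random magnetic field. *J. Stat. Phys.* 34.

Giacobino, C., Sardy, S., Diaz-Rodriguez, J. and Hengartner, N. (2017). Quantile universal threshold. *Electron. J. Stat.* 11.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Hütter, J.-C. and Rigollet, P. (2016). Optimal rates for total variation denoising. arXiv:1603.09388.

Leighton, T. and Shor, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9.

Otto, F. and Palmieri, M. (2026). Quantitative homogenization of the maximal action of curves in a Brownian potential. arXiv:2604.27519.

Otto, F., Palmieri, M. and Wagner, C. (2025). On minimizing curves in a Brownian potential. arXiv:2503.12471.

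Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Rudin, L. I., Osher, S. and Fatemi, E. (1992). Nonlinear total variation based noise removal algorithms. *Physica D* 60.

Sardy, S. and Monajemi, H. (2016). Threshold selection for total variation denoising. arXiv:1605.01438.

Shor, P. W. (1986). The average-case analysis of some on-line algorithms for bin packing. *Combinatorica* 6.

Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes.* Springer.

Zhang, T. (2026). Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270.
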